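# AN ELEMENTARY PROOF OF THE SUBSAMPLING THEOREM FOR DATA-DEPENDENT BLOCK SIZES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Politis, Romano and Wolf (1999) proved that, for i.i.d. data and a normalized estimator with a limit law, subsampling is consistent when the block size is chosen from the data within a suitable range. In this article, their theorem is proved in full from one short counting lemma, with no moment generating functions and no quoted concentration inequality. The same lemma covers deterministic block sizes and, under a strong mixing condition, stationary time series, for which no coupling or covariance inequality is needed. In the time series case we impose a growth condition on the range of block sizes that is absent from the original statement. An example shows that the statement is false whenever this condition fails. A second example shows that exact limiting coverage can fail if the limit law is only assumed continuous at its lower quantile.

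**Keywords:** Confidence intervals; Data-dependent block size; Strong mixing; Subsampling.

## 1 Introduction

Subsampling, as developed by Politis and Romano (1994), estimates the distribution of a statistic from its values on small subsets of the sample. In applications, the size $b$ of these subsets is selected after looking at the data. The justification for doing so is Theorem 4.1 of Politis, Romano and Wolf (1999), hereafter PRW, which gives consistency for i.i.d. data simultaneously over a range of values of $b$. We regard this as the main theorem of that paper, and our purpose is to simplify its proof. Their Theorems 2.1, 5.1 and 7.1 are its companions for deterministic $b$ and for time series. All theorem numbers for PRW refer to the working paper.

The existing arguments obtain their probability estimates from other sources. For i.i.d. data, PRW quote the inequality of Hoeffding (1963) for U-statistics. Its proof averages over partitions of the sample, bounds a moment generating function, and optimizes the resulting exponent. Romano and Shaikh (2012), who study uniformity in the underlying law, combine the same averaging with the Dvoretzky–Kiefer–Wolfowitz inequality. For time series, PRW give two further arguments. One uses the covariance inequality of Davydov (1970). The other uses an exponential inequality of Bosq (1996), which rests on the coupling theorem of Bradley (1983).

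Here all of these estimates are replaced by one observation: if $r$ draws are made with replacement from $m$ objects, each draw is a repeat with probability at most $(r-1)/m$. Together with convexity and Markov's inequality, this is enough for i.i.d. data. For time series, we first discard each block whose past makes the event of interest too likely. The definition of strong mixing shows that few blocks are lost, and the same count applies to the rest.

The ingredients have earlier sources. Averaging over disjoint or well-separated subsamples is due to Hoeffding (1963). Deriving tail bounds from draws with replacement is the method of Hązła and Holenstein (2015, Section 2), who trace it to Janson, Oleszkiewicz and Ruciński (2004) and Impagliazzo and Kabanets (2010). The hypothesis on intersections in Lemma 2.1 goes back to Panconesi and Srinivasan (1997), and truncation according to a conditional probability is a standard martingale device. The union bound over $b$ and the treatment of the centering are those of PRW. Our contribution is the combination of these ideas into one self-contained proof for both kinds of data, together with the two corrections in Section 4.

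Section 2 contains the complete proof of the main theorem. Section 3 treats time series. Section 4 shows why two of the companion statements of PRW must be amended, and Section 5 concludes.

## 2 The Main Theorem in the i.i.d. Case

Let $X_1,X_2,\ldots$ be i.i.d. with law $P$ on an arbitrary measurable space. Since $P$ is fixed, it is omitted from the notation. Let $\hat\theta_n=\hat\theta_n(X_1,\ldots,X_n)$ estimate a real parameter $\theta$, let $\tau_n>0$ be constants, and let $J_n$ be the distribution function of
$$T_n=\tau_n(\hat\theta_n-\theta).$$

**Assumption 2.1** *The sequence $J_n$ converges weakly to a distribution function $J$.*

For a set $S\subset\{1,\ldots,n\}$ of size $b$, let $\hat\theta_S$ be the value of $\hat\theta_b$ on the observations $X_i$, $i\in S$, listed in increasing order of $i$. The estimator need not be symmetric. Put
$$L_{n,b}(x)=\binom nb^{-1}\sum_{|S|=b}1\{\tau_b(\hat\theta_S-\hat\theta_n)\le x\},\tag{1}$$
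and let $c_{n,b}(1-\alpha)=\inf\{x:L_{n,b}(x)\ge1-\alpha\}$. Define $U_{n,b}$ by (1) with $\theta$ in place of $\hat\theta_n$. The two functions differ by a translation:
$$L_{n,b}(x)=U_{n,b}\big(x+\tau_b(\hat\theta_n-\theta)\big).\tag{2}$$

The candidate block sizes form a set $B_n=\{j_n,\ldots,k_n\}$, where $1\le j_n\le k_n\le n$. Their number is $K_n=k_n-j_n+1$.

**Assumption 2.2** *As $n\to\infty$, we have $j_n\to\infty$, $\max_{b\in B_n}\tau_b/\tau_n\to0$, and*
$$K_n\exp(-d\lfloor n/k_n\rfloor)\to0\quad\text{for every }d>0.\tag{3}$$

PRW assume that $j_n\to\infty$, that $\tau_n$ is nondecreasing with $\tau_{k_n}/\tau_n\to0$, and that (3) holds with $k_n$ in place of $K_n$. These conditions imply Assumption 2.2, so parts (i)–(iv) below contain the whole of their Theorem 4.1. Note that (3) forces $k_n/n\to0$. Also, since $T_n$ is tight, the largest translation in (2),
$$\delta_n=\max_{b\in B_n}\tau_b|\hat\theta_n-\theta|=|T_n|\max_{b\in B_n}\tau_b/\tau_n,$$
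tends to zero in probability.

**Theorem 2.1** *Suppose Assumptions 2.1 and 2.2 hold. Let $\hat b_n\in\{1,\ldots,n\}$ be any measurable function of the data with $\Pr\{\hat b_n\in B_n\}\to1$.*

*(i) At each continuity point $x$ of $J$, $\max_{b\in B_n}|L_{n,b}(x)-J(x)|\to0$ in probability.*

*(ii) At each such point, $L_{n,\hat b_n}(x)\to J(x)$ in probability.*

*(iii) If $J$ is continuous, then $\max_{b\in B_n}\sup_x|L_{n,b}(x)-J(x)|\to0$ in probability. Consequently, $\sup_x|L_{n,\hat b_n}(x)-J(x)|\to0$ in probability.*

*(iv) Let $0<\alpha<1$. Suppose $J$ is continuous, or merely continuous at the two points*
$$c_-=\inf\{x:J(x)\ge1-\alpha\},\qquad c_+=\inf\{x:J(x)>1-\alpha\}.$$
*Then $\Pr\{T_n\le c_{n,\hat b_n}(1-\alpha)\}\to1-\alpha$. That is, the interval $[\hat\theta_n-\tau_n^{-1}c_{n,\hat b_n}(1-\alpha),\infty)$ has limiting coverage $1-\alpha$.*

*(v) If $\delta_n\to0$ almost surely and the sequence in (3) is summable for every $d>0$, then (i) and the first assertion of (iii) hold almost surely.*

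Call a list of events a *$p$-list* if, for every $l$, any $l$ of its entries occur together with probability at most $p^l$. Independent events of probability $p$ are an example. The *frequency* of a list is the fraction of its entries that occur.

**Lemma 2.1** *Let $U$ be the average of the frequencies of finitely many $p$-lists, each of length $m$. Then $\Pr\{U>p+2t\}\le e^{-mt^2}$ for every $t>0$.*

**Proof.** We may assume $p+2t\le1$. Take one of the lists, with frequency $V$. Draw $r=\lceil mt\rceil$ of its positions uniformly with replacement, independently of the events, and let $D$ be the number of distinct positions drawn. The probability that all the drawn events occur equals $E(V^r)$, and it is at most $E(p^D)$.

Each draw multiplies the current value of $p^D$ by $p$ if it is new, and by $1$ if it is a repeat. Whatever the earlier draws were, a repeat has probability at most $(r-1)/m\le t$. Hence $E(V^r)\le(p+t)^r$. By convexity, $E(U^r)\le(p+t)^r$ as well, and Markov's inequality gives
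$$\Pr\{U>p+2t\}\le\Big(\frac{p+t}{p+2t}\Big)^r\le(1-t)^r\le e^{-mt^2}.\qquad\blacksquare$$

**Proof of Theorem 2.1.** Cut each ordering of $1,\ldots,n$ into $\lfloor n/b\rfloor$ successive groups $S$ of size $b$, ignoring the remainder. The groups are disjoint, so the events $\{\tau_b(\hat\theta_S-\theta)\le y\}$ are independent, each with probability $J_b(y)$. Every set of size $b$ appears in equally many orderings, so the frequencies of these lists average to $U_{n,b}(y)$. Lemma 2.1, applied to the events and to their complements, yields
$$\Pr\{|U_{n,b}(y)-J_b(y)|>2t\}\le2\exp(-t^2\lfloor n/b\rfloor).\tag{4}$$

For (i), fix $t>0$. Choose $h>0$ so that $x\pm h$ are continuity points of $J$ and $|J(x\pm h)-J(x)|<t$. For large $n$ we then have $|J_b(x\pm h)-J(x)|<t$ for all $b\ge j_n$. Let $E_n$ be the union of the events in (4) over $b\in B_n$ and $y=x\pm h$, so that
$$\Pr(E_n)\le4K_n\exp(-t^2\lfloor n/k_n\rfloor)\to0.$$
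Outside $E_n\cup\{\delta_n>h\}$, identity (2) gives, for all $b\in B_n$,
$$J(x)-3t\le U_{n,b}(x-h)\le L_{n,b}(x)\le U_{n,b}(x+h)\le J(x)+3t.\tag{5}$$
This proves (i), and (ii) follows because $\Pr\{\hat b_n\in B_n\}\to1$.

For (iii), fix $N\ge2$ and choose points $x_i$ with $J(x_i)=i/N$ for $0<i<N$. By monotonicity, every distribution function $F$ satisfies
$$\sup_x|F(x)-J(x)|\le\max_i|F(x_i)-J(x_i)|+1/N.\tag{6}$$
Take $F=L_{n,b}$, apply (i) at the points $x_i$, and let $N\to\infty$.

For (iv), take continuity points $y<c_-$ and $z>c_+$, so that $J(y)<1-\alpha<J(z)$. By (ii), $y\le c_{n,\hat b_n}(1-\alpha)\le z$ with probability tending to one. Therefore
$$J(y)-o(1)\le\Pr\{T_n\le c_{n,\hat b_n}(1-\alpha)\}\le J(z)+o(1).$$
As $y\uparrow c_-$ and $z\downarrow c_+$, continuity at $c_\pm$ makes both $J(y)$ and $J(z)$ tend to $1-\alpha$.

For (v), the Borel–Cantelli lemma shows that, almost surely, (5) holds for all large $n$. Let $t\to0$ along a sequence, and use (6) again. ■

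**Remark 2.1** For a deterministic block size, take $j_n=k_n=b$. Assumption 2.2 then says that $b\to\infty$, $b/n\to0$ and $\tau_b/\tau_n\to0$. This gives parts (i), (ii) and (iv) of PRW's Theorem 2.1, since (6) with $F=J_n$ allows a continuous $J$ to be replaced by $J_n$. Their part (iii) claims limiting coverage $1-\alpha$ under continuity at $c_-$ alone. In that case the proof above shows that the lower limit of the coverage is at least $1-\alpha$, and Example 4.2 shows that equality can fail. Their Theorem 4.1 is unaffected, because its coverage statement assumes that $J$ is continuous.

**Remark 2.2** For convergence in probability with one deterministic $b$, the variance argument in PRW's Remark 2.3 is as short as ours. Summing its bound over $B_n$, however, requires $\sum_{b\in B_n}b/n\to0$. For wide ranges this means $k_n=o(n^{1/2})$, whereas (3) allows $k_n=o(n/\log n)$. That argument therefore does not prove the main theorem.

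## 3 The Time Series Case

Now let $\{X_s:s\in\mathbb Z\}$ be strictly stationary, and let $\mathcal F_u^v$ be the $\sigma$-field generated by the $X_s$ with $u\le s\le v$.

**Definition 3.1** (Rosenblatt, 1956) *The strong mixing coefficient $\alpha_X(k)$ is the supremum of $|\Pr(A\cap C)-\Pr(A)\Pr(C)|$ over all $s$, all $C\in\mathcal F_{-\infty}^{s-k}$ and all $A\in\mathcal F_s^\infty$.*

In this section, the averages defining $L_{n,b}$ and $U_{n,b}$ run only over the $q=n-b+1$ blocks $S_s=\{s,\ldots,s+b-1\}$, $1\le s\le q$. The other notation is unchanged, and (2) still holds.

**Theorem 3.1** *Suppose $\{X_s\}$ is strictly stationary, Assumptions 2.1 and 2.2 hold, and $K_n\alpha_X(k_n)\to0$. Then parts (i)–(iv) of Theorem 2.1 hold.*

**Proof.** Independence was used only to obtain (4), so it suffices to replace that inequality. Write $k=k_n$, take $n$ large enough that $n\ge4k$, and put $m=\lfloor n/(4k)\rfloor$. Fix $b\in B_n$, $y$ and $t>0$, and note that $2km\le q$. Let $p=J_b(y)$ and
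$$A_s=\{\tau_b(\hat\theta_{S_s}-\theta)\le y\},\qquad C_s=\{\Pr(A_s\mid\mathcal F_{-\infty}^{s-k})>p+t\}.$$
By Definition 3.1,
$$t\Pr(C_s)\le\Pr(A_s\cap C_s)-p\Pr(C_s)\le\alpha_X(k).$$

The event $A_s'=A_s\setminus C_s$ has conditional probability at most $p+t$ given $\mathcal F_{-\infty}^{s-k}$. This $\sigma$-field contains every $A_u'$ with $u\le s-2k$. Conditioning successively, from the last index to the first, shows that events $A_s'$ whose indices are at least $2k$ apart form a $(p+t)$-list.

Each of the $q$ cyclic shifts of $\{2k,4k,\ldots,2mk\}$ within $\{1,\ldots,q\}$ has this spacing, and every index belongs to exactly $m$ shifts. Hence Lemma 2.1 applies, with $p+t$ in place of $p$, to the first average on the right of
$$U_{n,b}(y)\le\frac1q\sum_{s=1}^q1(A_s')+\frac1q\sum_{s=1}^q1(C_s).$$
That average exceeds $p+3t$ with probability at most $e^{-mt^2}$. By Markov's inequality, the second exceeds $t$ with probability at most $\alpha_X(k)/t^2$. Repeating the argument for the complements of the $A_s$, we obtain
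$$\Pr\{|U_{n,b}(y)-J_b(y)|>4t\}\le2e^{-mt^2}+2\alpha_X(k)/t^2.\tag{7}$$
Since $m\ge\frac14\lfloor n/k_n\rfloor-1$, the right side multiplied by $K_n$ tends to zero. The proof of Theorem 2.1 now applies, with (7) in place of (4) and $5t$ in place of $3t$ in (5). ■

**Remark 3.1** When $j_n=k_n$, strong mixing without any rate suffices. This gives PRW's Theorem 5.1, with the qualification about $c_+$ made in Remark 2.1.

**Remark 3.2** The condition $K_n\alpha_X(k_n)\to0$ holds whenever $\alpha_X(k)=o(1/k)$. In particular, it holds at the rate $O(k^{-\beta})$, $\beta>1$, assumed in PRW's Theorem 7.1. We thus obtain that theorem with (3) added. PRW ask only for $k_n/n\to0$ in place of (3), and Example 4.1 shows that this is insufficient. The gap in their proof is that Bosq's inequality is applied to the block indicators with the mixing coefficients of the original sequence, without subtracting $b-1$ from the lag.

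## 4 Two Examples

Neither example is needed for the proofs above. Both use i.i.d. observations, so that $\alpha_X(k)=0$ for $k\ge1$. Both apply whether the subsamples are all subsets or only consecutive blocks.

**Example 4.1 (The growth condition is necessary)** Take any ranges $B_n$ with $j_n\to\infty$ and $k_n/n\to0$ for which (3) fails. Put $a_n=(k_n\log K_n/n)^{1/2}$. If $a_n$ tended to zero, (3) would hold. We may therefore work along a subsequence on which $a_n\ge a>0$, and there $K_n\to\infty$.

Let $X_i=(X_{i1},X_{i2},\ldots)$, where all the $X_{ij}$ are independent standard normal variables. Estimate their common mean $\theta=0$ by
$$\hat\theta_b=b^{-1}\sum_{i=1}^bX_{ib},\qquad\text{with }\tau_b=b^{1/2}.$$
Then $J_b=\Phi$, the standard normal distribution function, and every hypothesis of PRW's Theorem 7.1 holds.

For given $n$, the variables $Z_b=n^{-1/2}\sum_{i\le n}X_{ib}$, $1\le b\le n$, are independent standard normal. Conditionally on $Z=(Z_1,\ldots,Z_n)$, for each set $S$ of size $b<n$, the variable $\tau_b(\hat\theta_S-\hat\theta_n)$ is normal with mean $(b/n)^{1/2}(Z_b-Z_n)$ and variance $1-b/n$.

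Let $\hat b_n$ minimize $Z_b$ over those $b\in B_n$ with $b\ge k_n/2$. Since $\hat b_n$ is a function of $Z$,
$$E[L_{n,\hat b_n}(x)\mid Z]=\Phi\bigg(\frac{x+\Delta_n}{(1-\hat b_n/n)^{1/2}}\bigg),\qquad\Delta_n=(\hat b_n/n)^{1/2}(Z_n-Z_{\hat b_n}).\tag{8}$$
The minimum is over at least $K_n/2$ values, so
$$\Pr\{Z_{\hat b_n}>-\sqrt{\log K_n}\}\le\exp\{-\tfrac12K_n\Phi(-\sqrt{\log K_n})\}\to0.$$
Also, $(k_n/n)^{1/2}Z_n\to0$ in probability. Hence $\Delta_n\ge a_n/2$ with probability tending to one. By (8), along the subsequence,
$$\liminf E[L_{n,\hat b_n}(0)]\ge\Phi(a/2)>\Phi(0).$$
Since $0\le L_{n,\hat b_n}\le1$, consistency fails.

If $a_n\to\infty$, as happens for $j_n=\lfloor\sqrt n\rfloor$ and $k_n=\lfloor n/\sqrt{\log n}\rfloor$, then (8) gives $L_{n,\hat b_n}(x)\to1$ in probability for every $x$. In that case $c_{n,\hat b_n}(1-\alpha)\to-\infty$ in probability, and the coverage tends to zero.

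**Example 4.2 (Continuity at $c_-$ is not sufficient)** Let the $X_i$ be uniform on $[0,1)$. The fractional part $W_n$ of $X_1+\cdots+X_n$ is again uniform. Take $\theta=0$, $\tau_n=n$ and $\hat\theta_n=T_n/n$, where
$$T_n=\begin{cases}W_n,&\text{if }W_n<1/2-1/n,\\1+1/n,&\text{otherwise.}\end{cases}$$
The limit law has density one on $[0,1/2]$ and an atom of mass $1/2$ at $1$. For $\alpha=1/2$, it is continuous at $c_-=1/2$ but not at $c_+=1$.

Let $j_n=k_n=b=\lfloor n^{1/4}\rfloor$, so that $J_b(1)=1/2-1/b$ for large $n$. Use (4), or (7) for consecutive blocks, with $t=1/(8b)$. Since $n/b^3\to\infty$, we find that $U_{n,b}(1)<1/2$ with probability tending to one. On that event the $1/2$ quantile of $U_{n,b}$ is $1+1/b$. By (2), for large $n$,
$$c_{n,b}(1/2)=1+\frac1b-\frac bnT_n\ge1+\frac1b-\frac{2b}n>1+\frac1n\ge T_n.$$
The coverage therefore tends to $1$, although the nominal level is $1/2$.

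## 5 Conclusions

The theorem of PRW on data-dependent block sizes for i.i.d. data follows in full from a count of repeated draws, convexity, Markov's inequality and the monotonicity of distribution functions. One truncation carries the same proof over to stationary sequences with $K_n\alpha_X(k_n)\to0$. Among ranges with $j_n\to\infty$ and $k_n/n\to0$, condition (3) identifies exactly those for which the remaining assumptions guarantee consistency.
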